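Claude

*Autonomous unpublished manuscript*

PAPER

# Exact Phase Transition of Sparse Error Recovery after Zero-Forcing Detection in Overloaded MIMO Systems

**SUMMARY** Post-detection error recovery reconstructs the errors of a tentative detector from the same channel that caused them. We ask what this reuse costs. For noiseless i.i.d. Rayleigh channels with $m$ receive and $n$ transmit antennas, $m/n\to\alpha<1$, we find the exact phase transition of sum-of-absolute-value (SOAV) error recovery whose weights are computed element-wise, by a nondegenerate rule, from a fixed number of zero-forcing (ZF) steps. It is a statistical dimension formula in which the Gaussian variable is correlated with the detector's noise in the least favorable way. For QPSK and one ZF step we obtain a trichotomy. Weights that are sublinear in the log-likelihood ratio (LLR) beat the threshold $\alpha=1/2$ of the box relaxation if the penalty outside the box is large enough. Exact LLR weights leave the threshold at $1/2$, and superlinear weights raise it. In the same setting no weights succeed below $\alpha=0.477$, although treating the detector as independent side information predicts success at $0.36$.

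**key words:** *overloaded MIMO, error recovery, sum-of-absolute-value optimization, phase transition*

## 1. Introduction

A linear multiple-input multiple-output (MIMO) detector gets most symbols right, so its error vector is sparse. Choi and Shim [1] proposed to reconstruct this vector by compressed sensing. Hayakawa and Hayashi [2] also used its discreteness, through a SOAV optimization whose weights are derived from LLRs. They observed large gains in overloaded systems and gave a sufficient condition based on the restricted isometry property (RIP).

The error vector, however, is made by the channel matrix: the detector errs where the channel hides the signal. The RIP tolerates this dependence but is far from sharp. The sharp theory of convex recovery [3], including the theory with prior information [4], requires the signal and the weights to be independent of the matrix. It is therefore natural to ask *how many antennas are needed to recover a detector's own errors, and whether LLRs are the right weights for doing so.*

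The benchmark for quadrature phase shift keying (QPSK) is the box relaxation, which uses no tentative estimate and has threshold $m/n=1/2$ [5], [6]. Limits of convex penalties that do not adapt to the data are studied in [7], and message passing reaches about $0.48$ [8]. The closest result on adaptive weights is that of Khajehnejad et al. [9], who prove that two-step reweighted $\ell_1$ minimization improves the threshold for certain continuous amplitude distributions, without locating the new threshold. Gaussian comparison has been combined with conditioning on earlier computations in [10]–[12]. In particular, [11] gives a state evolution for smooth, strongly convex updates, and [12] gives one for iterated linear programs with random objectives in the binary perceptron. These works do not determine exact recovery thresholds.

This paper determines the phase transition of noiseless SOAV error recovery over the complex Rayleigh channel, for nondegenerate element-wise weights computed from a fixed number of ZF steps (Theorem 1). For QPSK and one ZF step, we show that the exact LLR is useless as a weight, and that it separates sublinear weights, which can beat the box relaxation, from superlinear ones, which lose to it (Theorem 2). The first round of the algorithm in [2] also beats the box relaxation, in the noiseless limit and with a large enough offset parameter. The gain comes from a clipping step in its LLR approximation (Corollary 1). All gains after one ZF step are small (Proposition 1). The proofs use the conditioning technique for Haar matrices [13] and the convex Gaussian min-max theorem [14], together with a Lindeberg replacement argument (cf. [15]) for the complex channel. Complex channels are treated by a different universality argument in [16].

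We use the following notation. We put $N=2n$ and $M=2m$. For vectors of any length, $\langle u,u'\rangle=u^{\mathrm T}u'/N$ and $\|u\|=\|u\|_2/\sqrt N$. We write $a_\pm=\max(\pm a,0)$, and $\varphi$ is the standard normal density. "With high probability" (w.h.p.) means with probability tending to one. The symbol $o(1)$ denotes a scalar or vector whose size, in the norm $\|\cdot\|$ for vectors, tends to zero in probability.

## 2. System Model

The channel $\tilde H\in\mathbb C^{m\times n}$ has i.i.d. $\mathcal{CN}(0,1/n)$ entries, and $m/n\to\alpha\in(0,1)$. In real form,

$$y=Hs+v,\qquad H=\begin{bmatrix}\mathrm{Re}\,\tilde H&-\mathrm{Im}\,\tilde H\\ \mathrm{Im}\,\tilde H&\mathrm{Re}\,\tilde H\end{bmatrix}\in\mathbb R^{M\times N}.\tag{1}$$

The entries of $s$ are i.i.d. copies of a variable $S$ with $0<\mathrm E S^2<\infty$, independent of $H$. This includes square QAM constellations and sparse signals. Unless stated otherwise, $v=0$.

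Let $H^+=H^{\mathrm T}(HH^{\mathrm T})^{-1}$, and let $P=H^+H$ be the projector onto the row space. The singular values of $H$ are w.h.p. bounded above and below by positive constants, so $\|Hu\|$ and $\|Pu\|$ are comparable.

## 3. Error Recovery Method

### 3.1 Tentative Detection

The detector performs a fixed number $k$ of steps. Each step subtracts a tentative estimate and applies ZF to the residual:

$$\hat s_i=\eta_i(z_1,\dots,z_{i-1}),\qquad z_i=H^+(y-H\hat s_i),\qquad i=1,\dots,k.\tag{2}$$

The functions $\eta_i$ act element-wise, and $\eta_1$ is constant. The choice $k=1$, $\eta_1=0$ is ZF detection, the noiseless limit of minimum mean-square-error detection. Orthogonal approximate message passing with the pseudoinverse and fixed parameters [17] has the form (2). So does the Douglas–Rachford algorithm for problem (4) below. Hence (2) also covers earlier rounds of element-wise reweighted error recovery, each run for a fixed number of iterations.

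### 3.2 SOAV Optimization

A *rule* consists of points $b_0,\dots,b_L$ and weight functions $q_\ell:\mathbb R^k\to[0,\infty)$. It defines

$$\phi(x;z)=\sum_{\ell=0}^Lq_\ell(z)|x-b_\ell|,\qquad F(x)=\frac1N\sum_{j=1}^N\phi(x_j;z_{1,j},\dots,z_{k,j}),\tag{3}$$

and error recovery solves

$$\text{minimize } F(x)\quad\text{subject to } Hx=y.\tag{4}$$

This is the noiseless form of the problem in [2], written in terms of the corrected signal rather than the error. We say that recovery *succeeds* if $s$ is the unique solution.

## 4. Performance Analysis

### 4.1 Scalar Model

Let $W_0,W_1,\dots$ be standard normal variables, independent of each other and of $S$. We construct variables $Z_i$ and orthonormal variables $R_1,D_1,\dots,R_p,D_p$ in $L^2$, starting from $p=0$. For $i=1,\dots,k$:

1. Put $Y_i=S-\eta_i(Z_1,\dots,Z_{i-1})$.
2. If $Y_i$ is not in the span of the current $R_l,D_l$, let $B$ be its normalized component orthogonal to that span. Increase $p$ by one and put
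$$R_p=\sqrt\alpha\,B+\sqrt{1-\alpha}\,W_p,\qquad D_p=\sqrt{1-\alpha}\,B-\sqrt\alpha\,W_p.\tag{5}$$
3. Put $Z_i=\sum_{l\le p}\mathrm E[Y_iR_l]R_l$.

Write $Z=(Z_1,\dots,Z_k)$ and $\mathcal R=\mathrm{span}(R_1,\dots,R_p)=\mathrm{span}(Z_1,\dots,Z_k)$. Let $I$ be the subdifferential of $\phi(\cdot\,;Z)$ at $S$, a random compact interval.

**Definition 1 (regular function):** A Borel function $\eta_i$ or $q_\ell$ is regular if it grows at most linearly and is almost surely continuous at its argument in the scalar model.

We assume throughout that all $\eta_i$ and $q_\ell$ are regular.

**Definition 2 (degenerate rule):** A rule is degenerate if some $V\in\mathcal R$ lies in $I$ almost surely.

### 4.2 Exact Phase Transition

Let $\mathcal G$ be the set of unit-variance linear combinations of $W_0,\dots,W_p$, and define

$$\Delta=\max_{X\in\mathcal G}\ \inf_{t\ge0,\ V\in\mathcal R}\ \mathrm E\,\mathrm{dist}^2(X-V,\ tI).\tag{6}$$

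This number depends on $\alpha$ through the scalar model.

**Theorem 1:** Assume that the rule is nondegenerate.

(i) If $\Delta<\alpha$, there are $c,c',\varepsilon_0>0$ such that w.h.p., for every noise vector with $\|v\|\le\varepsilon_0$,
$$F(s+u)-F(s)\ge c\|u\|-c'\|Hu\|\qquad\text{for all }u\in\mathbb R^N.\tag{7}$$
In particular, noiseless recovery succeeds w.h.p.

(ii) If $\Delta>\alpha$ and $v=0$, there is $c>0$ such that w.h.p. every solution $\hat x$ of (4) satisfies $\|\hat x-s\|\ge c$.

*Proof.* See Appendix B. □

For weights independent of the channel, the corresponding quantity is the normalized statistical dimension [3]

$$\Delta_0=\inf_{t\ge0}\mathrm E\,\mathrm{dist}^2(W_0,tI).\tag{8}$$

Reusing the channel changes (8) in two ways. The free term $V$ appears because the detector outputs lie in the row space of $H$. The maximum over $X$ appears because the kernel contains directions aligned with the detector's noise $W_1,\dots,W_p$.

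Inequality (7) also gives stability. Suppose that $\|v\|\le\varepsilon\le\varepsilon_0$ and that the constraint in (4) is replaced by $\|y-Hx\|\le\varepsilon$. Then $\|\hat x-s\|\le2c'\varepsilon/c$. Unlike the RIP bound in [2], this bound has no term that persists at $\varepsilon=0$.

To prove failure, the dual form of (6) is convenient. Put $\Lambda(U)=\mathrm E\max_{a\in I}aU$ for $U\in L^2(S,W_0,\dots,W_p)$. The convex cone $\{V+tT: V\in\mathcal R,\ t\ge0,\ T\in I\text{ a.s.}\}$ has polar $\{U\perp\mathcal R:\Lambda(U)\le0\}$. Moreau's decomposition therefore gives

$$\Delta=\sup\Big\{\sum_{l=0}^p\mathrm E[UW_l]^2:\ \mathrm EU^2\le1,\ U\perp\mathcal R,\ \Lambda(U)\le0\Big\}.\tag{9}$$

## 5. Application to QPSK with ZF Detection

In this section $S$ is uniform on $\{\pm1\}$, $k=1$ and $z=H^+y$. Then

$$Z=\alpha S+\sqrt{\alpha(1-\alpha)}\,W_1,\tag{10}$$

and the LLR of this scalar channel is $2Z/(1-\alpha)$, which is linear in $Z$.

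### 5.1 Choice of the Weights

Given an LLR estimate $\lambda_j$ and an offset $C\ge0$, the relaxation in [2] uses the penalty

$$\big(C+(\lambda_j)_+\big)|x_j-1|+\big(C+(\lambda_j)_-\big)|x_j+1|.\tag{11}$$

Up to a constant, (11) equals

$$-\lambda_jx_j+2\big(C+(\lambda_j)_+\big)(x_j-1)_++2\big(C+(\lambda_j)_-\big)(x_j+1)_-.\tag{12}$$

We take $\lambda_j=f(z_j)$, where $f$ is odd and grows at most linearly. We call $f$ *sublinear* if $f(z)/z$ is nonincreasing and not constant on $(0,\infty)$, and *superlinear* if $-f$ is sublinear. The functions $\mathrm{sign}$, $\tanh$ and $\mathrm{clip}(z)=\max(-1,\min(1,z))$ are sublinear.

**Theorem 2:**

(i) If $f$ is sublinear, there are $\alpha_0<1/2$ and $C_0$ such that recovery succeeds w.h.p. for all $\alpha>\alpha_0$ and $C\ge C_0$.

(ii) If $f$ is linear and $C>0$, recovery succeeds exactly when $s$ is the only solution of $Hx=y$ in $[-1,1]^N$. This has probability $2^{1-N}\sum_{i=0}^{M-1}\binom{N-1}{i}$, so the threshold is $1/2$.

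(iii) If $f$ is superlinear and $C\ge0$, there is $\alpha_1>1/2$ such that recovery fails w.h.p. for all $\alpha<\alpha_1$.

*Proof.* See Appendix C. □

Part (ii) holds because $\langle z,x\rangle$ is constant on the feasible set. For the same reason, the accuracy of the weights as an estimate of $s$ does not decide success. For example, $f(z)=\mathrm{clip}(z)-z$ never favors the ZF decision, yet it is sublinear and satisfies (i). What decides is a skewness. When the coordinates are weighted by the critical kernel direction, $SZ$ has mean zero and a heavier left tail. Weights therefore help when they discount the detector's most confident outputs.

### 5.2 The LLR Approximation of [2]

With zero noise, the first round of the algorithm in [2] uses (11) with

$$\hat\lambda_j=\sum_{i=1}^M\frac{2h_{i,j}\big(y_i-\sum_{l\ne j}h_{i,l}s'_l\big)}{\sum_{l\ne j}h_{i,l}^2(1-s_l'^2)},\qquad s'=\mathrm{clip}(z).\tag{13}$$

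**Corollary 1:** There is $\alpha_0<1/2$ such that, for every $\alpha>\alpha_0$ and all sufficiently large $C$, problem (4) with the weights (11), (13) succeeds w.h.p.

*Proof.* See Appendix D. □

The proof shows that, up to $o(1)$, the vector $\hat\lambda$ is a row-space vector plus a multiple of the clipping residual $s'-z$. We make no claim for the particular offset $C=1$ simulated in [2].

### 5.3 A Limit for All Rules

**Proposition 1:** If $\alpha<3\sqrt3/(4e)=0.477\ldots$, then every rule (3) based on the ZF output fails w.h.p.

*Proof.* See Appendix D. □

## 6. Numerical Examples

We compare (6) with the prediction (8) in the setting of Sect. 5. All numbers are elementary Gaussian integrals.

**LLR weights.** Let $f(z)=z$ and $\alpha=0.36$. Choosing $t=1.25$ shows that

$$\lim_{C\to\infty}\Delta_0\le\mathrm E(W_0-0.6W_1-0.45)_+^2<0.353.$$

Thus (8) predicts success at $\alpha=0.36$, whereas the true threshold is $1/2$.

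**Plain $\ell_1$ recovery of the error.** This is the case $f=\mathrm{sign}$, $C=0$. At $\alpha=1/2$ the ZF bit error rate is $15.9\%$. Choosing $t=1$ gives $\Delta_0<0.445$, so an independent error vector of this sparsity would be recovered. The detector's own error vector is not. To see this, apply (C·2) of Appendix C to

$$u=\begin{cases}b+W_0&(Z<0)\\ (W_0-\tfrac12)_+-0.9\,(W_0+1)_-&(Z>0),\end{cases}$$

where $b\approx1.597$ is chosen to make $\mathrm E[uZ]=0$. Then $\Lambda\approx-0.024$, $\mathrm E[uW_0]\approx0.538$, $\mathrm E[uW_1]\approx-0.357$ and $\mathrm Eu^2\approx0.791$. Hence $\Delta>0.52>\alpha$.

## 7. Conclusion

We have determined the noiseless phase transition of nondegenerate SOAV error recovery with weights computed from a fixed number of ZF steps on the same channel. For QPSK and one step, most of the gain suggested by the sparsity of the errors disappears. Exact LLR weights gain nothing, while sublinear weights with a large offset give a strict gain. Open problems include the case where earlier rounds are solved exactly, for which the methods of [12] may help, and the bit error rate at a fixed noise level.

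## Appendix A: Gaussian Comparison for the Complex Channel

We use the following case of the theorem in [14]. Let $G$ have i.i.d. real $\mathcal N(0,1/N)$ entries, let $K\subset\mathbb R^N$ be compact, and put

$$\Gamma=\min_{u\in K}\big(\|\tilde g\|\,\|u\|-\langle g,u\rangle\big)_+.$$

Here $g$ and $\tilde g$ are independent standard Gaussian vectors, with one entry per column and per row of $G$, respectively. Then $\Pr(\min_K\|Gu\|<a)\le2\Pr(\Gamma\le a)$ for every $a$. If $K$ is convex, also $\Pr(\min_K\|Gu\|>a)\le2\Pr(\Gamma\ge a)$.

Let $J$ be the real form of multiplication by the imaginary unit. In the two lemmas below, $A$ is distributed as in (1), with a row-to-column ratio tending to $\alpha'>0$. The vector $g$ is standard Gaussian and independent of $A$. The sets may depend on $n$, and may be random if they are independent of $(A,g)$.

**Lemma 1:** If $K$ is a nonempty compact convex subset of $\{\|u\|\le1\}$, then

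$$\min_K\|Au\|=\min_K\big(\sqrt{\alpha'}\|u\|-\langle g,u\rangle\big)_++o(1).$$

*Proof.* It suffices to treat an arbitrary deterministic sequence of sets. Both minima have variance $O(1/N)$ by the Gaussian Poincaré inequality. The claim for a real matrix $G$ of the same size therefore follows from [14], and it remains to compare $\mathrm E\min_K\|Au\|^2$ with $\mathrm E\min_K\|Gu\|^2$.

Fix $\gamma>0$ and put $\Psi(A)=\min_K\frac12(\|Au\|_2^2+\gamma\|u\|_2^2)$. Since $|2\Psi(A)/N-\min_K\|Au\|^2|\le\gamma$, it is enough to show that $\mathrm E\Psi(A)-\mathrm E\Psi(G)=o(N)$.

The rows of $A$ form independent pairs $(a,Ja)$. We replace them, one pair at a time, by pairs of independent rows. Let $\Omega\in\mathbb R^{2\times N}$ be the current pair, and condition on the other rows. Let $\Theta$ be the objective without this pair, extended by $+\infty$ outside $K$. It is $\gamma$-strongly convex; call its minimizer $u^\circ$. Its conjugate is

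$$\Theta^*(w)=-\Theta(u^\circ)+w^{\mathrm T}u^\circ+\chi(w),\qquad\chi\ge0,\qquad\|\nabla\chi(w)\|_2\le\|w\|_2/\gamma.$$

By the minimax theorem,

$$\Psi=\Theta(u^\circ)+\max_{\nu\in\mathbb R^2}\Big\{\nu^{\mathrm T}\Omega u^\circ-\tfrac12\|\nu\|_2^2-\chi(-\Omega^{\mathrm T}\nu)\Big\}.\tag{A·1}$$

For both kinds of pair, $\Omega u^\circ$ has i.i.d. $\mathcal N(0,\|u^\circ\|^2)$ entries, and $\Omega^{\mathrm T}\nu$ has i.i.d. $\mathcal N(0,\|\nu\|_2^2/N)$ entries. Hence $\bar\chi(\nu)=\mathrm E\chi(-\Omega^{\mathrm T}\nu)$ is the same for both.

The Poincaré inequality bounds the variance of $\chi(-\Omega^{\mathrm T}\nu)$ by $\|\nu\|_2^4/(\gamma^2N)$. Its gradient in $\nu$ has norm at most $\|\Omega\|_F^2\|\nu\|_2/\gamma$, and $\mathrm E\|\Omega\|_F^2=2$. A finite net then gives

$$\mathrm E\sup_{\|\nu\|_2\le T}|\chi(-\Omega^{\mathrm T}\nu)-\bar\chi(\nu)|\to0$$

for each $T$, uniformly in $\Theta$.

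With either $\chi$ or $\bar\chi$, the maximum in (A·1) lies in $[0,\|\Omega u^\circ\|_2^2/2]$ and is attained in $\|\nu\|_2\le2\|\Omega u^\circ\|_2$. Replacing $\chi$ by $\bar\chi$ thus changes its expectation by a uniform $o(1)$. After this replacement its law is the same for both kinds of pair. Summing over the pairs completes the proof. □

**Lemma 2:** Let $\mathcal C$ be a closed convex cone and let $0\le\beta<\alpha'$. Suppose that w.h.p. $\langle g,u\rangle\le\sqrt\beta\,\|u\|$ on $\mathcal C$. Then for some constant $c>0$, w.h.p. $\|Au\|\ge c\|u\|$ on $\mathcal C$.

*Proof.* Choose $\beta'\in(\beta,\alpha')$, and let $A_1$ consist of the first $\lfloor\beta'n\rfloor$ row pairs. Keeping one row from each remaining pair gives an independent real Gaussian matrix $G$. Put $4\epsilon=\sqrt{(\alpha'-\beta')/2}$, and let $g'$ be a new standard Gaussian vector.

The set $K=\{u\in\mathcal C:\|u\|\le1,\ \langle g',u\rangle\ge\epsilon\}$ is convex, and w.h.p. $\|u\|\ge\epsilon/2$ on it. By Lemma 1, w.h.p. $\|A_1u\|>c_1:=(\sqrt{\beta'}-\sqrt\beta)\epsilon/4$ on $K$. Hence w.h.p. $\langle g',u\rangle<\epsilon$ on

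$$K'=\{u\in\mathcal C:\|u\|=1,\ \|A_1u\|\le c_1\}.$$

This compact set is independent of $(G,g')$, and the vector $\tilde g$ associated with $G$ has $\|\tilde g\|\to4\epsilon$. The first inequality of [14] gives $\|Gu\|\ge2\epsilon$ on $K'$ w.h.p. Take $c=\min(c_1,2\epsilon)$. □

## Appendix B: Proof of Theorem 1

Let $w_0,w_1,\dots$ be i.i.d. standard Gaussian vectors, independent of $s$. For a square-integrable $U=U(S,W_0,W_1,\dots)$, let $[U]$ be the vector with entries $U(s_j,w_{0,j},w_{1,j},\dots)$. The law of large numbers gives

$$\langle[U],[U']\rangle=\mathrm E[UU']+o(1),\qquad\langle[U],J[U']\rangle=o(1).\tag{B·1}$$

Regular functions are continuous in the following sense.

(R) For each $\epsilon>0$ there is $\epsilon'>0$ such that w.h.p. all vectors with $\max_i\|z_i'-[Z_i]\|\le\epsilon'$ satisfy $\|\eta(z')-[\eta(Z)]\|\le\epsilon$.

To see this, fix a small $\theta>0$. On the coordinates that move by less than $\theta$, bound the change by the oscillation of $\eta$ on a ball of radius $\theta$. Its mean square tends to zero with $\theta$ by dominated convergence. The other coordinates form a fraction at most $k\epsilon'^2/\theta^2$, and they are controlled by linear growth and $\mathrm E\|Z\|_2^2<\infty$.

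**Lemma 3:** Let $v=0$. The vectors $w_l$ can be coupled with $H$, and vectors $r_l,d_l$ $(1\le l\le p)$ can be chosen, so that the following hold.

(a) $z_i=[Z_i]+o(1)$, $r_l=[R_l]+o(1)$ and $d_l=[D_l]+o(1)$.

(b) The vectors $r_l,Jr_l,d_l,Jd_l$ are orthonormal, with $Pr_l=r_l$ and $Pd_l=0$. We write $\Pi$ for the projector onto their orthogonal complement.

(c) Given the σ-field $\mathcal F$ generated by $s$ and the $w_l,r_l,d_l$ with $l\ge1$, the restriction of $P$ to the range of $\Pi$ is a uniformly distributed complex projector of rank $m-p$. The vector $w_0$ is independent of $\mathcal F$ and $H$.

*Proof.* We use induction on the steps of (2). Property (c) holds initially by unitary invariance. At step $i$, (R) gives $s-\hat s_i=[Y_i]+o(1)$.

Suppose that the scalar model creates a new pair. By (B·1), $b=\Pi[B]/\|\Pi[B]\|=[B]+o(1)$. (If the denominator vanishes, take any $\mathcal F$-measurable unit vector in the range of $\Pi$.) Write

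$$Pb=\beta b+\sqrt{\beta(1-\beta)}\,\omega,\qquad\beta=\|Pb\|^2.$$

By (c), $\beta$ has the $\mathrm{Beta}(m-p,n-m-p)$ law, so $\beta=\alpha+o(1)$. The vector $\omega$ is independent of $\beta$ and uniform among the unit vectors in the range of $\Pi$ that are orthogonal to $b$ and $Jb$. Give $\omega$ an independent length with the appropriate chi distribution, and add independent Gaussian components in the $4p+2$ missing directions. This produces a standard Gaussian vector $w_{p+1}=\omega+o(1)$, independent of $\mathcal F$. Put

$$r_{p+1}=\sqrt\beta\,b+\sqrt{1-\beta}\,\omega,\qquad d_{p+1}=\sqrt{1-\beta}\,b-\sqrt\beta\,\omega.$$

These vectors satisfy (a) and (b). Property (c) follows from invariance under the unitary maps that fix all the $r_l,d_l$.

Whether or not a pair was created, $Y_i$ is now a linear combination of the $R_l,D_l$. Hence $z_i=P[Y_i]+o(1)=[Z_i]+o(1)$. □

**Reductions.** Let $\bar F$ be (3) with the weight vectors $[q_\ell(Z)]$. It is $\mathcal F$-measurable, and w.h.p. its Lipschitz constant for $\|\cdot\|$ is at most a constant $L_0$. By (R), the Lipschitz constant of $F-\bar F$ is $o(1)$ when $v=0$. By (R) and induction over (2), it is w.h.p. below any prescribed constant for all $\|v\|\le\varepsilon_0$, if $\varepsilon_0$ is small. It therefore suffices to prove (7) for $\bar F$. For (ii), it suffices to find a feasible $x$ with $\|x-s\|\le2$ and $\bar F(x)\le\bar F(s)-c$.

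Let $I_j$ be the interval $I$ evaluated at coordinate $j$. The directional derivative of $\bar F$ at $s$ is $F'(u)=N^{-1}\sum_j\max_{a\in I_j}au_j$, and $\bar F(s+u)-\bar F(s)\ge F'(u)$.

Let $\mathcal N$ be the orthogonal complement of all the $r_l,Jr_l$. It contains $\ker H$. By (c), we may realize $P\Pi$ as the projector onto the row space of $A\Pi$, where $A$ has $m-p$ complex Gaussian rows and is independent of $\mathcal F$ and $w_0$. Then w.h.p. $\|Pu\|$ and $\|A\Pi u\|$ are comparable on $\mathcal N$.

By (5), $w_l=\sqrt{1-\alpha}\,r_l-\sqrt\alpha\,d_l+o(1)$ for $l\ge1$. Also $\Pi w_0=w_0+o(1)$. Thus, uniformly over $u\in\mathcal N$,

$$\sum_{l=1}^p\big(\langle u,w_l\rangle^2+\langle u,Jw_l\rangle^2\big)=\alpha\big(\|u\|^2-\|\Pi u\|^2\big)+o(1)\|u\|^2.\tag{B·2}$$

Finally, $\{T\in L^2:T\in I\text{ a.s.}\}$ is convex and weakly compact. By nondegeneracy it is disjoint from $\mathcal R$. Strict separation gives $\bar U\perp\mathcal R$ with $\mathrm E\bar U^2<1$ and $\Lambda(\bar U)=-2\kappa<0$.

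**Proof of (i).** Put $\mathcal C=\{u\in\mathcal N:F'(u)\le0\}$. For a fixed unit vector of coefficients, consider

$$\xi=\theta_0w_0+\sum_{l=1}^p(\theta_lw_l+\theta_l'Jw_l).$$

The $j$th entries of $w_0$ and the $Jw_l$ are independent of $(s_j,w_{1,j},\dots,w_{p,j})$. Hence $(\xi_j,s_j,w_{1,j},\dots,w_{p,j})$ has the law of $(X,S,W_1,\dots,W_p)$ for some $X\in\mathcal G$. These tuples are i.i.d. within each half of the coordinates.

Choose $(t,V)$ within $\epsilon$ of the infimum in (6). By the law of large numbers, there are $a_j\in I_j$ with $\|\xi-[V]-ta\|^2\le\Delta+\epsilon+o(1)$. For $u\in\mathcal C$ we have $\langle u,a\rangle\le0$ and $\langle u,[V]\rangle=o(1)\|u\|$. Therefore

$$\langle u,\xi\rangle\le\big(\sqrt{\Delta+\epsilon}+o(1)\big)\|u\|.$$

Apply this to a fine finite net of coefficient vectors and use (B·2). For any $\Delta'\in(\Delta,\alpha)$ we obtain w.h.p.

$$\langle\Pi u,w_0\rangle^2+\alpha\big(\|u\|^2-\|\Pi u\|^2\big)\le\Delta'\|u\|^2\qquad(u\in\mathcal C).$$

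It follows that $\|\Pi u\|^2\ge(1-\Delta'/\alpha)\|u\|^2$ and $\langle\Pi u,w_0\rangle^2\le\Delta'\|\Pi u\|^2$. Lemma 2, applied to the polyhedral cone $\Pi\mathcal C$, now gives a constant $c_1>0$ such that w.h.p.

$$\|Pu\|\ge c_1\|u\|\qquad(u\in\mathcal C).\tag{B·3}$$

Let $\bar u$ be the projection of $[\bar U]$ onto $\mathcal N$. By (B·1), w.h.p. $\|\bar u\|\le1$ and $F'(\bar u)\le-\kappa$. For $u\in\ker H$, put $\tau=F'(u)_+/\kappa$. Then $u+\tau\bar u\in\mathcal C$, so (B·3) gives $c_1(\|u\|-\tau)\le\tau$. Hence $F'(u)\ge c\|u\|$ on $\ker H$, with $c=\kappa c_1/(1+c_1)$.

For general $u$, apply this to $u-Pu$. We get $F'(u)\ge c\|u\|-(c+L_0)\|Pu\|$, which proves (7).

**Proof of (ii).** By (9), there is $U\perp\mathcal R$ with $\Lambda(U)\le0$ and

$$\sum_{l=0}^p\mathrm E[UW_l]^2>\alpha\,\mathrm EU^2.\tag{B·4}$$

Adding a small multiple of $\bar U$ makes $\Lambda(U)<0$ and preserves (B·4). Reflecting $W_0$ if necessary, we may assume $\mathrm E[UW_0]\ge0$. By dominated convergence, we can scale $U$ down so that $\mathrm EU^2<1$ and

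$$\mathrm E[\phi(S+U;Z)-\phi(S;Z)]=-3c<0.$$

The set $K=\{u\in\mathcal N:\|u\|\le1,\ \bar F(s+u)\le\bar F(s)-2c\}$ is convex, compact and $\mathcal F$-measurable. The projection $u^*$ of $[U]$ onto $\mathcal N$ equals $[U]+o(1)$, so $u^*\in K$ w.h.p. By (B·1) and (B·2),

$$\langle\Pi u^*,w_0\rangle\to\mathrm E[UW_0],\qquad\alpha\|\Pi u^*\|^2\to\alpha\,\mathrm EU^2-\sum_{l=1}^p\mathrm E[UW_l]^2<\mathrm E[UW_0]^2$$

in probability. Lemma 1, applied to $\Pi K$, gives $u\in K$ with $\|A\Pi u\|=o(1)$, and hence $\|Pu\|=o(1)$. The point $x=s+u-Pu$ is feasible and w.h.p. has the required properties. □

## Appendix C: Proof of Theorem 2

The rule is degenerate exactly when $f$ is linear almost everywhere. Indeed, $aZ\in I$ requires $az\ge-f(z)$ when $S=1$ and $az\le-f(z)$ when $S=-1$.

By symmetry we compute all expectations given $S=1$, where $I=[-f(Z),\,2C+|f(Z)|]$. Put

$$\mu=\sqrt{\alpha/(1-\alpha)},\qquad X_\rho=-\rho W_1+\sqrt{1-\rho^2}\,W_0.$$

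Then $Z$ is a positive multiple of $\zeta=\mu+W_1$. After a change of sign, (6) becomes

$$\Delta=\max_{|\rho|\le1}\ \inf_{a\in\mathbb R,\,t\ge0}\mathrm E\Big[\big(X_\rho-aZ-tf(Z)\big)_+^2+\big(X_\rho-aZ+t(2C+|f(Z)|)\big)_-^2\Big].\tag{C·1}$$

Taking $U=-S\,u(SW_0,SW_1)$ in (9) gives

$$\Delta\ge\frac{\mathrm E[uW_0]^2+\mathrm E[uW_1]^2}{\mathrm Eu^2}\ge\frac{\mathrm E[uX_\rho]^2}{\mathrm Eu^2}\tag{C·2}$$

whenever $\mathrm E[uZ]=0$ and $\Lambda=\mathrm E[u_+f(Z)+u_-(2C+|f(Z)|)]\le0$.

Gaussian integration by parts gives $\mathrm E[(X_\rho)_+\zeta]=\mu/\sqrt{2\pi}-\rho/2$. This vanishes only at $\rho_*=\mu\sqrt{2/\pi}$, which is less than one for $\alpha\le1/2$.

**Lemma 4:** If $\alpha\le1/2$ and $f$ is sublinear, then $\mathrm E[(X_{\rho_*})_+f(Z)]>0$.

*Proof.* We use a single-crossing argument in the manner of [18]. Let $\pi$ be a density with mean zero such that $\pi(t)-\pi(-t)$ is positive on $(0,t_0)$ and negative on $(t_0,\infty)$. Then every integrable sublinear function $f$ satisfies

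$$\int f\pi=\int_0^\infty\Big(f(t)-\frac{f(t_0)}{t_0}t\Big)\big(\pi(t)-\pi(-t)\big)\,dt>0.\tag{C·3}$$

First consider

$$\psi(x)=\mathrm E(x+W_0)_+=\varphi(x)\int_0^\infty te^{xt-t^2/2}\,dt.$$

The derivative $(\log\psi)'''(x)$ is the third central moment of the density $\pi_x(t)\propto te^{xt-t^2/2}$ on $(0,\infty)$. Let $a$ be its mean. For $0<t<a$,

$$\log\frac{\pi_x(a+t)}{\pi_x(a-t)}=\log\frac{a+t}{a-t}+2(x-a)t.$$

This function is strictly convex, vanishes at zero, and tends to $+\infty$ as $t\to a$. For $t\ge a$ we have $\pi_x(a-t)=0$. Since $a$ is the mean, $\pi_x(a-t)-\pi_x(a+t)$ takes both signs on $t>0$. So it changes sign exactly once, from positive to negative. Applying (C·3) to $\pi(t)=\pi_x(a-t)$ and the function $-t^3$ gives $(\log\psi)'''>0$.

Now weight the probability measure by $(X_{\rho_*})_+$. Then $\zeta$ has mean zero and density

$$\pi(t)\propto\varphi(t-\mu)\,\psi(\beta\mu-\beta t),\qquad\beta=\rho_*/\sqrt{1-\rho_*^2}.$$

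The function $\log(\pi(t)/\pi(-t))$ vanishes at zero. For $t>0$ its second derivative is

$$\beta^2\big[(\log\psi)''(\beta\mu-\beta t)-(\log\psi)''(\beta\mu+\beta t)\big]<0.$$

Since the mean is zero, this function changes sign exactly once on $t>0$, from positive to negative. Sublinearity is preserved by rescaling the argument, so (C·3) proves the lemma. □

**Proof of (i).** Let $\alpha=1/2$. At $a=t=0$, the first term of (C·1) equals $1/2$. If $\rho\ne\rho_*$, its derivative in $a$ is nonzero. If $\rho=\rho_*$, its derivative in $t$ is negative by Lemma 4. So for each $\rho$, some $a$ and some $t>0$ make the first term less than $1/2$. For this choice, the second term decreases to zero as $C\to\infty$.

Both terms are continuous in $(\rho,\alpha)$. Compactness of $[-1,1]$ gives $\epsilon>0$ and $C_0$ such that $\Delta<1/2-\epsilon$ whenever $|\alpha-1/2|\le\epsilon$ and $C\ge C_0$.

For $\alpha>1/2+\epsilon$, take $a=0$ and a small fixed $t>0$. Since $\mathrm Ef(Z)^2$ is bounded uniformly in $\alpha$, enlarging $C_0$ gives $\Delta<1/2+\epsilon$. Theorem 1(i) applies in both ranges.

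**Proof of (ii).** The linear term in (12) is constant on the feasible set, so the solutions of (4) are the feasible points of the box. By Gordan's theorem, $s$ is the only such point exactly when the row space meets the open orthant containing $s$.

Any $M$ columns of $H$ are almost surely independent. Indeed, their determinant is a polynomial in the entries, and it is nonzero for a channel that makes these columns distinct coordinate vectors. By Cover's theorem [6], such a row space meets $2\sum_{i<M}\binom{N-1}{i}$ open orthants. Averaging over $s$ gives the formula.

**Proof of (iii).** For $\alpha<1/2$, take $u=(X_{\rho_*})_+$. Lemma 4 applied to $-f$ gives $\Lambda<0$, and (C·2) gives $\Delta\ge1/2>\alpha$.

For $\alpha$ near $1/2$, take $u=(X_\rho)_+-\epsilon(X_\rho)_-$ with $\rho=\rho_*(1-\epsilon)/(1+\epsilon)$. Then $\mathrm E[uZ]=0$. By continuity, $\Lambda<0$ for a small fixed $\epsilon>0$ and all $\alpha$ in a neighborhood of $1/2$. Now (C·2) gives

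$$\Delta\ge\frac{(1+\epsilon)^2}{2(1+\epsilon^2)}>\frac12.$$

Theorem 1(ii) completes the proof. □

## Appendix D: Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Put $\tau=\mathrm E[1-\mathrm{clip}(Z)^2]>0$ and $\sigma_i^2=\sum_lh_{i,l}^2(1-s_l'^2)$. We first show that $\max_i|\sigma_i^2-\tau|=o(1)$.

Deleting the complex row that contains row $i$ changes $z$ by the projection of $s$ onto a uniformly random complex line in a space of dimension $n-m+1$. W.h.p. this change has $\ell_2$ norm $O(\sqrt{\log N})$ for all $i$, and $\max h_{i,j}^2=O(\log N/N)$. So using the modified $z$ changes $\sigma_i^2$ by $O(N^{-1/2}\log^{3/2}N)$. The modified $z$ is independent of row $i$, and Bernstein's inequality with a union bound proves the claim.

The denominator in (13) is $\sigma_i^2+O(\log N/N)$, and $\sum_ih_{i,j}^2=\alpha+o(1)$ uniformly in $j$. Writing the numerator as $2h_{i,j}\big((y-Hs')_i+h_{i,j}s_j'\big)$, we obtain

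$$\hat\lambda=H^{\mathrm T}\nu+\frac{2\alpha}{\tau}s'+o(1),\qquad\nu_i=\frac{2(y-Hs')_i}{\sigma_i^2}.$$

Let $\hat F$ be the objective with the weights $\hat\lambda$ and offset $C$. Let $F$ be the objective with $f=\mathrm{clip}$ and the offset $C_0$ from Theorem 2(i). Suppose that $C\ge2\alpha(C_0+1)/\tau$. For every feasible $x$, (12) gives

$$\hat F(x)-\hat F(s)\ge\frac{2\alpha}{\tau}\big(F(x)-F(s)\big)-o(1)\|x-s\|.$$

The proof of Theorem 2(i) gives $\Delta<\alpha$ for $F$ when $\alpha>\alpha_0$. By (7), the right side is then w.h.p. positive for all feasible $x\ne s$. □

**Proposition 1.** If the rule is degenerate, then for some $a$ and almost every $z$, the function $\phi(\cdot\,;z)$ is affine with slope $az$ on $[-1,1]$. So $F$ is constant on the feasible points of the box. Since $\alpha<1/2$, Theorem 2(ii) shows that w.h.p. there is more than one such point.

Suppose now that the rule is nondegenerate. Let $\rho=\mu\sqrt{2/3}<1$, and take

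$$u=\exp\big(-(X_\rho-\sqrt6)^2/2\big),\qquad U=-S\,u(SW_0,SW_1).$$

Given $S=1$ and under the measure weighted by $u$, the pair $(W_0,W_1)$ is Gaussian and $X_\rho$ has mean $\sqrt{3/2}$. Hence $\zeta$ is Gaussian with mean $\mu-\rho\sqrt{3/2}=0$, and so it is symmetric. It follows that $\mathrm E[U\chi(Z)]=0$ for every $\chi$ of at most linear growth. In particular, $U\perp\mathcal R$.

Take $\chi(z)=(\phi(1;z)-\phi(-1;z))/2$. By convexity, every $a\in I$ satisfies $S(a-\chi(Z))\ge0$. Since $SU\le0$, we get $\Lambda(U)\le\mathrm E[U\chi(Z)]=0$. Finally, (9) gives

$$\Delta\ge\frac{\mathrm E[uX_\rho]^2}{\mathrm Eu^2}=\frac{\frac34e^{-3}}{e^{-2}/\sqrt3}=\frac{3\sqrt3}{4e}>\alpha,$$

and Theorem 1(ii) applies. □
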